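# Θ(M + log N) Fixed Noisy DCT Samples Locate a Short Support with Large End Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x\in\mathbb R^N$, $N=2^J$, have a short support of length at most $M\le N/2$. Assume that its first and last nonzero entries exceed the noise level by a factor $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant. We show that one fixed list of $\mathcal O(M+\log N/\log\kappa)$ entries of the DCT-II determines the support interval exactly, for all such vectors and all noise of that level. No deterministic algorithm can use fewer samples in order of magnitude, even if it is adaptive. A second round of at most $8M$ samples recovers the values with constant noise amplification. An example shows that neither this second round nor the assumption on the end entries can be dropped in general. The list is constructed at random, and our decoder is slower than the known sparse DCT algorithms.

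**Keywords.** discrete cosine transform, short support, nonadaptive sampling, lower bounds, Mahler measure

**AMS Subject Classification.** 65T50, 42A05, 94A20, 65Y20.

## 1 Introduction

A vector of length $N$ with short support of length $m$ is determined by a small part of its Fourier or cosine transform. Plonka and Wannenwetsch [12] recover it from fewer than $4m$ exact Fourier samples, and their stabilized variant selects samples according to the data. For the DCT-II, Bittens and Plonka gave an algorithm with $\mathcal O(m\log\frac{2N}{m})$ samples [3], and then a real algorithm with $\mathcal O(M+m\log\frac NM)$ samples if a bound $M\ge m$ is known [4]. The analysis in [4] concerns exact data. For noisy data the two end entries of the support, and their sum, are required to exceed a threshold, and the rate of correct support recovery is measured experimentally.

This raises the question whether the product of the support length and a logarithm is needed in the presence of noise. With Gaussian measurements $\mathcal O(M+\log N)$ suffice [2], but the known results for Fourier samples point the other way. Cevher, Kapralov, Scarlett and Zandieh [6] essentially avoid the product with a randomized adaptive algorithm. They also prove that nonadaptive $\ell_2/\ell_2$ recovery of $k_0$ blocks of length $k_1$ needs $\Omega(k_0k_1\log\frac N{k_0k_1})$ samples. For a fixed list of cosine samples, the best earlier bound known to us is $\mathcal O(M\log N)$, which follows from [9, Theorem 12.12] and a union bound over pairs of intervals. The algorithms for continuous signals in [5, 7] locate bands approximately, under a bound on the relative noise energy.

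In this paper we show that the threshold assumption of [4] removes the product. If both end entries exceed the noise level by a factor $\kappa\ge\kappa_0$, the number of samples that a deterministic method needs to find the support interval is
$$\Theta\Big(M+\frac{\log N}{\log\kappa}\Big).$$
The upper bound is attained by a fixed list, and the lower bound holds for adaptive algorithms. The sum of the end entries may vanish, and the interior entries may be arbitrarily large. For $m\asymp M\ge\log N$ this saves the whole factor $\log\frac NM$ in [4].

The ends of the support are provably easier than its interior. From $\mathcal O(M+\log N)$ fixed samples we recover the entry at distance $d$ from the nearer end with noise amplification $e^{\mathcal O(\sqrt{d+1})}$. For $M\le\log N$, every fixed list of this size incurs an amplification of order at least $e^{c\sqrt d}/d$.

The reason lies in Jensen's inequality, which bounds the extreme coefficients of a polynomial by its geometric mean on the unit circle. A vector with large end entries can hide its transform from most sampling points, but only by making it very large elsewhere. Our main tool is a sampling inequality for the geometric mean which exploits this.

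Our results concern the number of samples. The constants are far too large for practical use, and we do not improve the runtime of [4].

### 1.1 Notation and Problem Statement

Let $N=2^J$ and $I_{a,b}:=\{a,\dots,b\}$. A nonzero vector $\mathbf x\in\mathbb R^N$ has the *support interval* $S=I_{\mu,\nu}$ if $\mu$ and $\nu$ are its first and last nonzero positions. For $k\in\mathbb Z$ put
$$F_{\mathbf x}(k):=\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N}.$$
For $0\le k<N$, the $k$th entry of the orthonormal DCT-II is $F_{\mathbf x}(k)$ multiplied by $\sqrt{1/N}$ if $k=0$ and by $\sqrt{2/N}$ otherwise. Since $F_{\mathbf x}(-k)=F_{\mathbf x}(k)=-F_{\mathbf x}(k+2N)$ and $F_{\mathbf x}(N)=0$, every value of $F_{\mathbf x}$ costs at most one entry.

A *sample* is a number $\tilde F(k)$ with
$$|\tilde F(k)-F_{\mathbf x}(k)|\le\sigma,$$
where the noise level $\sigma>0$ is known. This covers a perturbation of each DCT entry by $\sigma/\sqrt N$, for which the full inverse DCT has Euclidean error up to $\sigma$. We want to find $S$, given that
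$$|S|\le M\le N/2,\qquad |x_\mu|\ge\kappa\sigma,\qquad |x_\nu|\ge\kappa\sigma. \tag{1}$$

For a finite list $\Omega$ of integers, with repetitions allowed, let $\|f\|_\Omega^2:=\frac1{|\Omega|}\sum_{k\in\Omega}|f(k)|^2$. Integrals over $\theta\in[0,2\pi)$ are taken with respect to $d\theta/2\pi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 1.2 Outline of the Paper

Section 2 provides three estimates for polynomials and exponential sums. In Section 3 we combine them into the sampling inequality and apply it to the DCT. Section 4 presents the algorithm, which uses the reflected periodizations of [4] to trade samples for runtime. The lower bounds and the example follow in Section 5.

## 2 Estimates for Polynomials and Exponential Sums

Let $\mathcal P_D$ be the set of tuples $\mathbf P=(P_1,\dots,P_r)$, $1\le r\le4$, of complex polynomials of degree less than $D$. With the Euclidean norm $|\cdot|$ we define
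$$u_0(\theta):=\tfrac12\log\big(1+|\mathbf P(e^{i\theta})|^2\big),\qquad h=h(\mathbf P):=\int u_0 .$$
By the Fejér–Riesz theorem there is a polynomial $R$ of degree less than $D$, without zeros in the closed unit disc, such that $|R|^2=1+|\mathbf P|^2$ on the unit circle. For $z=e^{i\theta-\tau}$, $\tau\ge0$, set
$$u(\theta,\tau):=\log|R(z)|,\qquad g(\theta,\tau):=1-\frac{zR'(z)}{DR(z)},\qquad u_1(\theta):=u(\theta,1/D).$$
Then $u$ is the Poisson integral of $u_0\ge 0$. Since $\operatorname{Re}\frac z{z-a}\le\frac12$ for $|z|\le|a|$, we have
$$\operatorname{Re}g\ge\tfrac12,\qquad \partial_\theta u=D\operatorname{Im}g,\qquad \partial_\tau u=D(\operatorname{Re}g-1)\ge-\tfrac D2 .$$
Together with the maximum principle for $P_b/R$, this yields
$$u(\theta,\tau)\le u(\theta,\tau+1/D)+\tfrac12,\qquad |P_b(e^{i\theta-\tau})|\le e^{u(\theta,\tau)}. \tag{2}$$
We also use Harnack's inequality in the following form: $|\nabla\psi|\le\psi/\tau$ for every nonnegative harmonic function $\psi$ on the half-plane $\tau>0$.

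Part (i) of the first lemma is the classical coefficient bound for the Nevanlinna class. Part (ii) is a large sieve estimate of the kind proved in [8].

**Lemma 2.1.** *Let $\mathbf P\in\mathcal P_D$.*

*(i) A coefficient of $P_b$ within distance $d$ of the first or last nonzero coefficient has modulus at most $\exp(h+\sqrt{8dh})$.*

*(ii) If $n\ge D$ and $|\theta_s-2\pi s/n|\le1/D$ for $0\le s<n$, then $\frac1n\sum_s u_0(\theta_s)\le6h+\frac12$.*

*Proof.* (i) Dividing $P_b$ by a power of $z$ or reversing its coefficients does not change $u$. Hence we may assume that the index of the coefficient is at most $d$. The Poisson kernel gives $u(\theta,\tau)\le h\coth\frac\tau2\le h(1+\frac2\tau)$. By (2) and Cauchy's estimate, the coefficient is at most $\exp(d\tau+h+2h/\tau)$ in modulus. Now take the infimum over $\tau>0$.

(ii) By (2) and Harnack's inequality, $u_0(\theta_s)\le e\,u_1(2\pi s/n)+\frac12$. The average of the Poisson kernel of radius $\rho=e^{-1/D}$ over $n$ equispaced points is at most $\frac{1+\rho^n}{1-\rho^n}\le\frac{e+1}{e-1}$. Since $e\frac{e+1}{e-1}<6$, the claim follows. ∎

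Next we show that half of $h$ comes from points near which $\mathbf P$ does not grow. The division into good and bad points follows Kovrijkine [10], and estimate (3) below is related to Arestov's inequality [1].

**Lemma 2.2.** *There is an absolute constant $A$ with the following property. If $\mathbf P\in\mathcal P_D$ and $h\ge1$, then there is a measurable set $G\subset[0,2\pi)$ with $\int_Gu_0\ge h/2$ such that*
$$|P_b(e^{i\xi})|\le Ae^{u_0(\theta)}\qquad\text{for all } b,\ \theta\in G\text{ and }\xi\in\mathbb C\text{ with }|\xi-\theta|\le1/D .$$

*Proof.* Put $v:=u_1-u_0+\frac12$, which is nonnegative by (2). The Poisson integral is a contraction on $L^2$, so $\int u_0u_1\le\int u_0^2$. Thus $\int u_0v\le h/2$.

The function $\psi:=\log|2g|$ is nonnegative and harmonic, with mean $\log2$ for every $\tau$. The quantity $\int(u\,\partial_\tau\psi-\psi\,\partial_\tau u)$ is constant in $\tau$ by Green's formula, and it tends to zero as $\tau\to\infty$. Using $\partial_\tau\psi=-\partial_\theta\arg g$ and integrating by parts, we find
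$$\frac d{d\tau}\int u\psi=2\int u\,\partial_\tau\psi=2\int\partial_\theta u\cdot\arg g=2D\int\operatorname{Im}g\cdot\arg g\ge0 .$$
As $\tau\to\infty$, the integral $\int u\psi$ tends to $h\log2$. With $\psi_1:=\psi(\cdot,1/D)$ we therefore obtain
$$\int u_1\psi_1\le h\log2. \tag{3}$$
By (2), $\int u_0\psi_1\le(h+\frac12)\log2$, and so $\int u_0(v+\psi_1)\le2h$. Hence the set $G:=\{v+\psi_1\le4\}$ satisfies $\int_Gu_0\ge h/2$.

Let $\theta\in G$ and consider the rectangle $|\theta'-\theta|\le1/D$, $1/D\le\tau\le2/D$. Harnack's inequality gives $\psi\le4e^{\sqrt2}$ there, so that $|\nabla u|=D|1-g|\le CD$. Consequently $u\le u_1(\theta)+C\le u_0(\theta)+C$ on the rectangle.

For $\xi=\theta'+i\tau$ with $|\xi-\theta|\le1/D$ we have
$$|P_b(e^{i\xi})|\le e^{1+u(\theta',|\tau|)}\le e^{3/2+u(\theta',|\tau|+1/D)}\le Ae^{u_0(\theta)} .$$
For $\tau\geq0$ the first inequality follows from (2). For $\tau<0$ apply the maximum principle to $z^D\overline{P_b(1/\bar z)}/R(z)$ instead. ∎

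The third lemma states that oscillating terms with slowly varying amplitudes rarely cancel. It is a discrete relative of the Turán–Nazarov inequality [11]. We look at 15 consecutive values, because single values can vanish on a whole residue class. Let $\Delta q(k):=q(k+1)-q(k)$ and $\alpha:=3^{-14}$.

**Lemma 2.3.** *There is an absolute constant $\delta\in(0,\frac1{100}]$ with the following property. Let $K$ consist of $\Lambda$ consecutive integers, let $K^+:=K+I_{0,14}$, and let*
$$f(k)=\sum_{b=0}^{r-1}\zeta_b^k\,q_b(k),\qquad r\le4,\quad|\zeta_b|=1,\quad|\zeta_b-\zeta_0|\ge1/\Lambda\ \text{ for }b\geq1 .$$
*Assume that on $K^+$ we have $|q_0|\ge\frac12$, $|q_b|\le2$ and $|\Delta^jq_b|\le(\delta/\Lambda)^j$ for all $b$ and $1\le j\le16$. Then, for every $\eta>0$,*
$$\#\Big\{k\in K:\max_{0\le j\le14}|f(k+j)|\le\eta\Big\}\le C\eta^\alpha\Lambda .$$

*Proof.* We may assume that $\zeta_0=1$, that the numbers $\lambda_b:=|\zeta_b-1|$ are nondecreasing, and that $\eta^\alpha<\frac14$. Put $\gamma:=\delta/\Lambda$, so that $\gamma\le\delta\lambda_b$ for $b\ge1$.

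For a polynomial in $\Delta$ define the submultiplicative norm $\|\sum c_j\Delta^j\|:=\sum|c_j|\gamma^j$. If $\deg\phi\le16$, then $|\phi(\Delta)q_a|\le2\|\phi\|$ on $K^+$. For $b\ge1$ the operator $T_b:=1+\Delta/(1-\zeta_b)$ satisfies
$$T_b(\zeta_a^kq)=\zeta_a^k\,\phi_{ab}(\Delta)q,\qquad\phi_{ab}:=\frac{\zeta_a-\zeta_b+\zeta_a\Delta}{1-\zeta_b},$$
where
$$\|\phi_{ab}\|\le3\ \ (a<b),\qquad\|\phi_{bb}\|=\frac\gamma{\lambda_b},\qquad\|\phi_{ab}\|\le\frac{3\lambda_a}\gamma\ \ (a>b),\qquad\|\phi_{0b}-1\|\le\delta .$$
In the same sense, $\Delta$ acts on the $a$th term by a polynomial of norm $\lambda_a+\gamma$.

For $b=r-1,\dots,1$, in this order, apply $T_b$ exactly $2^b$ times. This produces functions $f_0=f,f_1,\dots,f_s$ with $s=2^r-2\le14$. The polynomial acting on $q_a$ always has norm at most $3^{14}$. For $a\ge1$, only $2^a-2$ steps remain after the last application of $T_a$, so from then on the norm is at most $3^{14}(\gamma/\lambda_a)^2$.

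We draw two conclusions. First,
$$|\Delta^2f_i|\le C_0\lambda_b^2\quad\text{on }K^+\qquad\text{whenever }f_{i+1}=T_bf_i, \tag{4}$$
with an absolute constant $C_0\geq1$. Second, $|f_s-q_0|\le2((1+\delta)^{14}-1)+6\cdot3^{14}\delta^2$. We fix $\delta$ so small that this is at most $\frac14$. Then $|f_s|\ge\frac14$ on $K^+$.

Put $\eta_i:=\eta^{3^{-i}}\le\eta^\alpha$, and for $0\le i<s$ let
$$E_i:=\{k\in K^+:\ |f_i(k)|\le\eta_i,\ |f_i(k+1)|\le\eta_i,\ |f_{i+1}(k)|>\eta_{i+1}\}.$$
Suppose that $k\in K$, that $|f|\le\eta$ on $I_{k,k+14}$, and that this interval meets no $E_i$. By induction, $|f_i|\le\eta_i$ on $I_{k,k+14-i}$. This gives $|f_s(k)|<\frac14$, a contradiction. It thus suffices to prove $|E_i|\le C\eta^\alpha\Lambda$.

Let $E_i\ne\emptyset$ and $f_{i+1}=T_bf_i$. Write $\lambda:=\lambda_b$ and $\rho:=\eta_{i+1}$, so that $\eta_i=\rho^3$. For $k\in E_i$ we have
$$2\rho^3\ge|\Delta f_i(k)|=\lambda|f_{i+1}(k)-f_i(k)|\ge\lambda\rho/2,$$
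and in particular $\lambda\le4\rho^2$. If also $k+t\in E_i$ with $t\geq1$, then (4) yields
$$2\rho^3\ge|f_i(k+t)-f_i(k)|\ge t\lambda\rho/2-C_0\lambda^2t^2 .$$
Hence $t\le\rho/(4C_0\lambda)$ implies $t\le8\rho^2/\lambda$. An interval of length $\rho/(4C_0\lambda)$ therefore contains at most $1+8\rho^2/\lambda\le12\rho^2/\lambda$ points of $E_i$. Since $\Lambda\lambda\ge1$, the set $K^+$ is covered by $C\Lambda\lambda/\rho$ such intervals. Thus $|E_i|\le C\rho\Lambda\le C\eta^\alpha\Lambda$. ∎

## 3 Sampling Inequalities for Short Supports

### 3.1 Separated Blocks

We first control $h(\mathbf P)$ by samples of a sum of separated blocks. The probability of overlooking a large tuple $\mathbf P$ decays exponentially in $h(\mathbf P)$, which allows a union bound over an infinite net.

**Theorem 3.1.** *There is an absolute power of two $\Gamma$ with the following property. Let $D$ be a power of two with $n:=\Gamma D\le2N$. Then there is a list $\Omega_D$ of $15n$ integers such that, for all $\mathbf P\in\mathcal P_D$ and all $t_1,\dots,t_r\in\mathbb Z_{2N}$ with pairwise cyclic distances at least $n$, the function*
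$$f(k)=\sum_{b=1}^re^{i\pi t_bk/N}P_b(e^{i\pi k/N}) \tag{5}$$
*satisfies*
$$h(\mathbf P)\le\frac{60}{|\Omega_D|}\sum_{k\in\Omega_D}\log(1+|f(k)|)+C\Big(1+\frac{\log N}D\Big).$$

*Proof.* Let $\Lambda:=2N/n$. For $0\le s<n$ choose $k_s$ independently and uniformly from $K_s:=I_{s\Lambda,(s+1)\Lambda-1}$. Let $\Omega_D$ consist of the numbers $k_s+j$ with $0\le j\le14$, and put
$$Z_s:=1+\max_{0\le j\le14}|f(k_s+j)| .$$

*Step 1: a single function.* Fix $\mathbf P$ and $\mathbf t=(t_b)$. We claim that
$$\mathbb E\prod_sZ_s^{-\alpha/2}\le C^ne^{-\alpha nh/4}. \tag{6}$$
For $h<1$ this is clear since $Z_s\ge1$. Otherwise take $G$ from Lemma 2.2. Let $\theta\in G$ lie in the $s$th arc $[2\pi s/n,2\pi(s+1)/n)$, and suppose that $u_0(\theta)\ge1$. Then $H:=\max_b|P_b(e^{i\theta})|\ge e^{u_0(\theta)}/3$.

The entire functions $q_b(\xi):=P_b(e^{i\pi\xi/N})/H$ are bounded by $3A$ on the disc of radius $\Gamma\Lambda/2\pi$ around $\xi_0:=N\theta/\pi$. If $\Gamma$ is large enough, Cauchy's estimate gives
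$$|q_b^{(j)}(\xi)|\le3A\,j!\Big(\frac{4\pi}{\Gamma\Lambda}\Big)^j\le\Big(\frac\delta\Lambda\Big)^j\qquad\text{for }|\xi-\xi_0|\le31\Lambda,\ 1\le j\le16 .$$
In this range $|q_b|\le2$ for all $b$, and $|q_b|\ge\frac12$ for an index attaining $H$. The numbers $e^{i\pi t_b/N}$ have mutual distances at least $4/\Lambda$. Hence Lemma 2.3 applies to $f/H$ on $K_s$ and yields $\mathbb P(Z_s\le\eta H)\le C\eta^\alpha$ for all $\eta>0$. Integrating this bound, we obtain
$$\mathbb EZ_s^{-\alpha/2}\le CH^{-\alpha/2}\le Ce^{-\alpha u_0(\theta)/2}.$$
The resulting estimate is trivial if $u_0(\theta)<1$.

Let $a_s$ be the supremum of $u_0$ over the part of $G$ in the $s$th arc, or zero if that part is empty. Then $\mathbb EZ_s^{-\alpha/2}\le Ce^{-\alpha a_s/2}$ and $\sum_sa_s\ge n\int_Gu_0\ge nh/2$. Independence now proves (6).

*Step 2: a net.* Let $\mathcal N\subset\mathcal P_D$ consist of the tuples whose values at the $D$th roots of unity are Gaussian integers. These values determine the tuple. Lemma 2.1(ii), applied to the $D$th roots of unity, gives
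$$\sum_{\mathbf P\in\mathcal N}e^{-54Dh(\mathbf P)}\le e^{9D/2}\sum_{r=1}^4\Big(\sum_{\mathbf v\in\mathbb Z^{2r}}(1+|\mathbf v|^2)^{-9/2}\Big)^D\le C^D .$$
We also require $\Gamma\ge432/\alpha$, so that $\alpha n/8\ge54D$. Summing (6) over $\mathcal N$ and all separated $\mathbf t$, we find
$$\mathbb E\sum_{\mathbf P\in\mathcal N}\sum_{\mathbf t}e^{\alpha nh(\mathbf P)/8}\prod_sZ_s^{-\alpha/2}\le(2N)^4C^n .$$
By Markov's inequality, with probability at least $1-\frac1{2N}$ every term of this sum is at most $(2N)^5C^n$. Fix such an outcome. Taking logarithms shows that, for all $\mathbf P\in\mathcal N$ and all separated $\mathbf t$,
$$h(\mathbf P)\le\frac4n\sum_s\log Z_s+C\Big(1+\frac{\log N}D\Big). \tag{7}$$

*Step 3: arbitrary tuples.* Rounding the values at the roots of unity gives $\mathbf P=\mathbf P'+\mathbf E$, where $\mathbf P'\in\mathcal N$ and $\int|\mathbf E(e^{i\theta})|^2\le2$ by Parseval's identity. Therefore $h(\mathbf E)\le1$ and
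$$h(\mathbf P)\le h(\mathbf P')+\int\log(1+|\mathbf E|)\le h(\mathbf P')+1 .$$
Moreover, $Z_s(\mathbf P')\le Z_s(\mathbf P)Z_s(\mathbf E)$. We have $Z_s(\mathbf E)\le3(1+|\mathbf E(e^{i\theta_s})|^2)^{1/2}$ for some $\theta_s$ with $|\theta_s-2\pi s/n|\le28\pi/n\le1/D$. Thus $\frac1n\sum_s\log Z_s(\mathbf E)\le C$ by Lemma 2.1(ii).

It follows that (7) holds for $\mathbf P$, with a larger constant. Since $\log Z_s\le\sum_{j=0}^{14}\log(1+|f(k_s+j)|)$, the theorem is proved. ∎

### 3.2 The Cosine Transform

The difference of two vectors with short support has two blocks, and the cosine transform adds their mirror images. These four blocks need not be separated, so we group them first.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. For every $N=2^J$ and every integer $M\ge1$ there is a list $\Omega=\Omega(N,M)$ of $\mathcal O(M)$ integers for which the following holds, with $\beta:=1+\frac{\log N}M$. Let $S=I_{\mu,\nu}$ and $I$ be subintervals of $I_{0,N-1}$ with at most $M$ elements each. Let $\mathbf w\in\mathbb R^N$ vanish outside $S\cup I$ and satisfy $\|F_{\mathbf w}\|_\Omega\le1$.*

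*(i) If $S\not\subset I$, then $|w_{l_0}|\le e^{C_1\beta}$ for some $l_0\in\{\mu,\nu\}\setminus I$.*

*(ii) If $I=S$, then $|w_l|\le\exp(C_1\beta+C_1\sqrt{\beta d})$ for all $l\in S$, where $d=\min\{l-\mu,\nu-l\}$.*

*Proof.* Define $\mathbf y$ on $\mathbb Z_{2N}$ by $y_l=y_{-1-l}=w_l$ for $0\le l<N$. Then $f(k):=\sum_ly_le^{i\pi lk/N}$ satisfies $|f(k)|=2|F_{\mathbf w}(k)|$. The vector $\mathbf y$ is supported on the four *blocks* $S$, $I$, $S^*:=-1-S$ and $I^*:=-1-I$.

Let $D_0\in[M,2M)$ be a power of two and put $D_i:=(2\Gamma)^iD_0$. If $\Gamma D_3>2N$, take $\Omega=I_{0,2N-1}$. Then $\|\mathbf y\|_2\le2$ by Parseval's identity, and both claims follow. Otherwise let $\Omega$ be the concatenation of $\Omega_{D_0},\dots,\Omega_{D_3}$ and the grid $(2Nj/D_3)_{0\le j<D_3}$. Each of these five parts makes up a fixed fraction of $\Omega$, so the norm of $f$ on each part is at most $C$.

We start with the first elements $t_1,\dots,t_4$ of the blocks. At stage $i$ there are $r=4-i$ points $t_b$, and each block lies in one of the cyclic intervals $t_b+I_{0,D_i-1}$, which we call *clusters*. If $t_{b'}\in t_b+I_{0,\Gamma D_i-1}$ for some $b'\ne b$, we discard $t_{b'}$ and pass to stage $i+1$.

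When this process stops, at $D=D_i$, the points have cyclic distances at least $\Gamma D$, and every cluster contains a block. The function $f$ has the form (5), where the coefficients of $P_b$ are the entries of $\mathbf y$ on the $b$th cluster.

If $r=1$, then $D=D_3$, and Parseval's identity on the grid gives $\|\mathbf y\|_2\le C$. Both claims follow again.

Now let $r\ge2$. Theorem 3.1 and the concavity of the logarithm give $h(\mathbf P)\le C\beta$. Let $\mathcal K$ be the cluster containing $S$. We distinguish two cases.

*Case 1: $\mathcal K$ contains neither $S^*$ nor $I^*$.* Since $D\le N$, the order of $\mathcal K$ agrees with the natural order on $\mathcal K\cap I_{0,N-1}$. In the situation of (ii), all nonzero entries in $\mathcal K$ lie in $S$, and Lemma 2.1(i) proves the claim. In the situation of (i), we have $\mu<\min I$ or $\nu>\max I$. The corresponding entry is zero or an extreme nonzero coefficient of the polynomial of $\mathcal K$, so Lemma 2.1(i) applies with $d=0$.

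*Case 2: $\mathcal K$ contains $S^*$ or $I^*$.* Then $\mathcal K$ contains one of the pairs $\{-1,0\}$ and $\{N-1,N\}$. Its mirror image therefore meets $\mathcal K$ and no other cluster. Hence the family of blocks in $\mathcal K$ is closed under reflection. As $r\ge2$, it consists of $S$ and $S^*$ only. In particular $I\cap S=\emptyset$, so we are in the situation of (i). One of $\mu,\nu$ is the first or last element of $S\cup S^*$ in the order of $\mathcal K$, and Lemma 2.1(i) applies with $d=0$. ∎

## 4 The Support Recovery Algorithm

In this section we round $M$ up to a power of two, which preserves $M\le N/2$. We put
$$\kappa_0:=5e^{2C_1},\qquad M_\kappa:=2M+\Big\lceil\frac{2C_1\log N}{\log\kappa}\Big\rceil\quad\text{for }\kappa\ge\kappa_0 .$$

### 4.1 Testing an Interval and Computing the Values

Let $\Omega=\Omega(N,M_\kappa)$. We call an interval $I$ *admissible* if some $\mathbf z$ supported in $I$ satisfies $\|\tilde F-F_{\mathbf z}\|_\Omega\le\sigma$. For $|I|\le2M$ this is decided by a least squares computation with $\mathcal O(M^2M_\kappa)$ real operations.

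**Lemma 4.1.** *Let $\mathbf x$ satisfy (1) with $\kappa\ge\kappa_0$. An interval $I$ with $|I|\le2M$ is admissible if and only if $S\subset I$.*

*Proof.* If $S\subset I$, take $\mathbf z=\mathbf x$. Now let $I$ be admissible with $S\not\subset I$. Theorem 3.2(i), applied to $\mathbf w=(\mathbf x-\mathbf z)/2\sigma$, gives an index $l_0\in\{\mu,\nu\}$ with
$$|x_{l_0}|\le2\sigma e^{C_1(1+\log N/M_\kappa)}\le2e^{C_1}\sqrt\kappa\,\sigma<\kappa\sigma .$$
This contradicts (1). ∎

Once $S$ is known, two shifted grids give the values. Shifted grids are also used to undo collisions in [4, Theorem 3.4].

**Lemma 4.2.** *If $S$ is known and $|S|\le M$, then $4M$ samples and $\mathcal O(M^2)$ operations yield a vector $\tilde{\mathbf x}$ with $\|\mathbf x-\tilde{\mathbf x}\|_2\le\sqrt2\,\sigma$.*

*Proof.* The numbers $l+l'+1$ with $l,l'\in S$ form a subinterval of $I_{1,2N-1}$ with fewer than $2M$ elements. At most one of them, say $t$, is a multiple of $2M$. Let $2^v\le N$ be the largest power of two dividing $t$, and put $v:=J$ if there is no such $t$. Consider the list
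$$\Theta:=\big(jN/M+\epsilon N/2^v\big)_{0\le j<2M,\ \epsilon\in\{0,1\}} .$$
The mean of $e^{i\pi pk/N}$ over $k\in\Theta$ vanishes if $2M\nmid p$, and also if $p=t$. By the product formula for the cosine, the functions $\sqrt2\cos\frac{k(2l+1)\pi}{2N}$, $l\in S$, are therefore orthonormal with respect to $\|\cdot\|_\Theta$. Set
$$\tilde x_l:=\frac1{2M}\sum_{k\in\Theta}\tilde F(k)\cos\frac{k(2l+1)\pi}{2N}\quad\text{for }l\in S,$$
and $\tilde x_l:=0$ otherwise. Bessel's inequality gives $\frac12\|\mathbf x-\tilde{\mathbf x}\|_2^2\le\sigma^2$. ∎

### 4.2 Searching the Reflected Periodizations

To avoid testing $N/M$ intervals, we use the reflected periodizations of [4], skipping most levels. For $l\ge0$ let $l'$ be its remainder modulo $2^{j+1}$, and put $\varphi_j(l):=\min\{l',2^{j+1}-1-l'\}$. The *reflected periodization* $\mathbf x^{(j)}\in\mathbb R^{2^j}$ has the entries $x^{(j)}_a=\sum_{\varphi_j(l)=a}x_l$. As in [4, Lemma 2.3], the symmetries of the cosine give
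$$F_{\mathbf x^{(j)}}(k)=F_{\mathbf x}(2^{J-j}k),$$
where the left-hand side is formed with length $2^j$. Thus we have samples for $\mathbf x^{(j)}$ with the same noise level.

Admissibility *at level $j$* refers to these samples and to the list $\Omega(2^j,M_\kappa)$. The proof of Lemma 4.1 applies at every level. The *windows* of level $j$ are the intervals $I_{aM,(a+2)M-1}\subset I_{0,2^j-1}$ with integer $a$. Given an integer $B\ge1$, let $L:=\log_2(2M)$ and $j_i:=L+\lceil i(J-L)/B\rceil$ for $0\le i\le B$.

**Algorithm 1** (Recovery of a short support with large end entries)

**Input:** $N$, $M$, $\sigma$, $\kappa$, $B$, and the samples $\tilde F(2^{J-j_i}k)$ for $k\in\Omega(2^{j_i},M_\kappa)$, $1\le i\le B$.

1. Set $W\leftarrow I_{0,2M-1}$.
2. For $i=1,\dots,B$:
   - Let $U$ be the union of $W$ and the first and last windows of level $j_{i-1}$.
   - Among the windows of level $j_i$ that meet $\varphi_{j_{i-1}}^{-1}(U)$, find one that is admissible at level $j_i$, and call it $W$.
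3. By bisection, find the largest $\mu\in W$ such that $I_{\mu,\max W}$ is admissible, and the smallest $\nu\in W$ such that $I_{\min W,\nu}$ is admissible.

**Output:** $I_{\mu,\nu}$.

The lists depend only on $N$, $M$, $\kappa$ and $B$, and are regarded as precomputed. We count exact real operations, including evaluations of the cosine.

**Theorem 4.3.** *Let $\mathbf x$ satisfy (1) with $\kappa\ge\kappa_0$, and let $B\ge1$. Algorithm 1 returns the support interval of $\mathbf x$. It uses*
$$\mathcal O\Big(B\Big(M+\frac{\log N}{\log\kappa}\Big)\Big)$$
*samples, all fixed in advance, and $\mathcal O\big((B(N/M)^{1/B}+\log M)M^2M_\kappa\big)$ operations. Moreover:*

*(i) A second round of $4M$ samples gives $\tilde{\mathbf x}$ with $\|\mathbf x-\tilde{\mathbf x}\|_2\le\sqrt2\,\sigma$.*

*(ii) If the algorithm is run with $B=1$ and parameter $\kappa_0$, its $\mathcal O(M+\log N)$ samples alone give $\mathbf z$ with $|x_l-z_l|\le\sigma e^{C\sqrt{d+1}}$ for all $l\in S$, where $d=\min\{l-\mu,\nu-l\}$.*

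*Proof.* We show by induction that, after step $i$, the set $\varphi_{j_i}(S)$ lies in $W$ or in the first or last window of level $j_i$. For $i=0$ this is clear.

Let $i\ge1$ and $j=j_i$. The set $\varphi_j(S)$ is an interval with at most $M$ elements, and it contains the support of $\mathbf x^{(j)}$. Some window contains it, and that window is admissible. It meets $\varphi_{j_{i-1}}^{-1}(U)$, because $\varphi_{j_{i-1}}\circ\varphi_j=\varphi_{j_{i-1}}$. Hence the search succeeds.

If $S\subset I_{a2^j,(a+1)2^j-1}$ for some $a$, then $\mathbf x^{(j)}$ is a shifted or reflected copy of $\mathbf x$ and satisfies (1). Lemma 4.1 then shows that the window found contains $\varphi_j(S)$. Otherwise $S$ contains a multiple of $2^j$. Then $\varphi_j(S)$ contains $0$ or $2^j-1$, so it lies in the first or last window. This completes the induction.

For $j=J$ the first alternative holds, so $S\subset W$. By Lemma 4.1, step 3 returns $S$.

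In step $i$, the preimage of $U$ in $I_{0,2^{j_i}-1}$ meets $\mathcal O(2^{j_i-j_{i-1}})=\mathcal O((N/M)^{1/B})$ windows. Step 3 needs $\mathcal O(1+\log M)$ tests. This proves the complexity bounds.

Statement (i) is Lemma 4.2. For (ii), let $\mathbf z$ be a least squares solution supported in $S$, and apply Theorem 3.2(ii) to $(\mathbf x-\mathbf z)/2\sigma$. Here $\beta=1+\log N/M_{\kappa_0}\le C$. ∎

**Remark 4.4.** For the DFT of length $2N$ no second round is needed. The proof of Theorem 3.2(i) applies to complex vectors with two cyclic blocks and no mirror images, so that only Case 1 occurs. Lemma 4.1 then identifies the support interval of every vector satisfying (1). Parseval's identity on the equispaced grid contained in $\Omega$ gives the values with Euclidean error at most $\sigma$. Corollary 5.3(i) shows that the DCT behaves differently.

## 5 Lower Bounds

We now consider deterministic algorithms that may choose each index in $I_{0,N-1}$ after seeing the previous samples. Their computing time is not restricted.

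### 5.1 The Number of Samples

The first bound matches Theorem 4.3 for $B=1$. It remains valid if the non-cancellation condition of [4] is imposed as well.

**Theorem 5.1.** *Let $\kappa\ge2$ and $M\le N/2$. Suppose that a deterministic algorithm reads at most $n$ samples and finds the support interval of every $\mathbf x$ that satisfies (1) and $|x_\mu+x_\nu|\ge\kappa\sigma$. Then*
$$n\ge\max\Big\{\frac M2,\ \frac{\log N}{\log(\kappa+3)}\Big\}.$$

*Proof.* For the $N$ vectors with a single nonzero entry $\kappa\sigma$, answer each request with a multiple of $2\sigma$ nearest to the true value. There are at most $\kappa+3$ possible answers to each request, so $(\kappa+3)^n\ge N$.

Now suppose that $n<M/2$, and answer the first $n$ requests by zero. Let $V$ be the space of vectors supported in $I_{0,M-1}$ whose transform vanishes at the requested indices. Then $\dim V>M/2$. Let $\mu$ and $\nu$ be the extreme positions at which $V$ does not vanish identically.

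If $x_\mu+x_\nu$ vanishes on all of $V$, we pass to the subspace $x_\mu=0$. This lowers the dimension by one and the length of the interval by at least two. The dimension stays above half the length, so the process ends with a space on which none of $x_\mu$, $x_\nu$ and $x_\mu+x_\nu$ vanishes identically.

A generic vector in this space, suitably scaled, is a valid input that agrees with all answers. The same construction on $I_{M,2M-1}$ gives a second valid input with a disjoint support. The algorithm fails on one of the two. ∎

### 5.2 The Interior of the Support

Our example is an antisymmetric block, that is, a vector of the kind excluded by the non-cancellation condition in [4]. As in [6], its transform is concentrated where few samples are taken. We then choose its position so that it is small at those samples as well.

**Theorem 5.2.** *Let $n\ge\log N$ and $1\le d\le N/8$, and put*
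$$\Phi:=\frac1{60d}\exp\Big(\frac1{10}\sqrt{\frac dn\log\frac N{4d}}\Big).$$
*For any $k_1,\dots,k_n\in I_{0,N-1}$ there are a vector $\mathbf w\in\mathbb R^N$ with support length at most $d+1$ and an index $l\in I_{d,N-1-d}$ such that $|w_l|\ge\Phi$ and $|F_{\mathbf w}(k_i)|\le1$ for all $i$.*

*Proof.* Put $\gamma:=\frac1n\log\frac N{4d}\in(0,1]$ and $a:=\lceil\sqrt{\pi d/\gamma}\,\rceil\geq2$. Let $\rho:=\pi/(2a)$, and let $p$ be the largest odd integer not exceeding $d$. Then $p\rho\ge\sqrt{d\gamma}/5$. If $p\rho<3$, then $\Phi\le1$ and a unit vector suffices. So let $p\rho\ge3$.

Split $[0,\pi)$ into $a$ half-open intervals of length $2\rho$. One of them, with midpoint $\theta_0$, contains only $q\le n/a$ of the angles $\theta_i:=\pi k_i/N$. With the Chebyshev polynomial $T_p$, define
$$V(\theta):=T_p\Big(\frac{\cos(\theta/2)}{\cos(\rho/2)}\Big).$$
We have $|V(\theta)|\le1$ for $\rho\le|\theta|\le2\pi-\rho$, and $|V|\le V(0)$ everywhere. Since $\rho/2\le\operatorname{arcosh}\sec(\rho/2)\le\rho$, we also have $\frac12e^{p\rho/2}\le V(0)\le e^{p\rho}$.

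As $p$ is odd, there are real numbers $c_j$ with
$$\psi(\theta):=V(\theta-\theta_0)-V(\theta+\theta_0)=\sum_{j=0}^{(p-1)/2}c_j\sin\big((j+\tfrac12)\theta\big).$$
On $[0,\pi)$ we have $|\psi|\le2e^{p\rho}$, and $|\psi|\le2$ outside the chosen interval. Furthermore, $\psi(\theta_0)\ge V(0)-1\ge\frac14e^{p\rho/2}$, so that $\max_j|c_j|\ge e^{p\rho/2}/(4d)$.

Let $Q:=\lceil e^{p\rho}\rceil\le e^{2p\rho}$. By Dirichlet's simultaneous approximation theorem there is an integer $s$ with $1\le s\le Q^q$ such that $2ds\theta_i/\pi$ is within $1/Q$ of an integer for each of the $q$ angles. Thus $t:=2ds$ satisfies $|\sin t\theta_i|\le\pi e^{-p\rho}$ at these angles. Moreover,
$$Q^q\le\exp(\pi pn/a^2)\le e^{\gamma n}=\frac N{4d},$$
and hence $2d\le t\le N/2$.

Define $w_{t-1-j}:=c_j/4\pi$ and $w_{t+j}:=-c_j/4\pi$ for $0\le j\le(p-1)/2$, and let all other entries vanish. The support has length at most $p+1$ and lies in $I_{d,N-1-d}$. We obtain
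$$F_{\mathbf w}(k_i)=\frac1{2\pi}\sin(t\theta_i)\,\psi(\theta_i),$$
which has modulus at most $1$ both inside and outside the chosen interval. Finally, $\max_l|w_l|\ge e^{p\rho/2}/(16\pi d)\ge\Phi$. ∎

**Corollary 5.3.** *Let $n$, $d$ and $\Phi$ be as in Theorem 5.2.*

*(i) Let $2d+1\le M$. Every deterministic method that uses $n$ samples fixed in advance makes an error of at least $\sigma\Phi$ in an entry at distance $d$ from the nearer end of the support, for some $\mathbf x$ satisfying (1). This holds even if the support interval is given.*

*(ii) Let $d+1\le M$. If the end entries are not required to be large, then every deterministic algorithm that reads at most $n$ samples, adaptively or not, makes an error of at least $\sigma\Phi$ in some entry of some vector with support length at most $M$.*

*Proof.* (i) Take $\mathbf w$ and $l$ from Theorem 5.2. Let $\mathbf x$ have nonzero entries only at $l-d$ and $l+d$. Choose them so large that both vectors $\mathbf x\pm\sigma\mathbf w$ have the support interval $I_{l-d,l+d}$ and satisfy (1). The values $F_{\mathbf x}(k_i)$ are valid samples for both vectors, whose $l$th entries differ by at least $2\sigma\Phi$.

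(ii) Answer the first $n$ requests by zero, and apply Theorem 5.2 to the requested indices. The answers are valid samples for both $\sigma\mathbf w$ and $-\sigma\mathbf w$. ∎

For $M\le\log N$ and $n=\mathcal O(\log N)$ we have $\Phi\ge e^{c'\sqrt d}/(60d)$, where $c'>0$ depends only on the constant implied in the bound on $n$. Hence the exponent $\sqrt d$ in Theorem 4.3(ii) is sharp in this range. Taking $M=\lfloor\log N\rfloor$ and letting $N\to\infty$, we also see that $\mathcal O(M+\log N)$ samples cannot give a bounded noise amplification for the whole vector if either the second round or the assumption on the end entries is dropped.
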